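\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,float,tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\ra{\rightarrow}
\def\la{\leftarrow}
\def\bl{\vdash}
\def\bz{\vdash_{0}}

\title{Orienting AMP Chain Graphs with Local Rules:\\
Blocks Must Be Removed, Not Only Added}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Constraint based algorithms for learning Andersson-Madigan-Perlman (AMP) chain graphs direct edges with rules that add blocks to edge ends. One of the rules involves arbitrarily long cycles. We show that this is unavoidable: No finite set of rules that only add marks is correct, whatever the marks mean. In particular, the triangle rule proposed by Pe\~na (2012) can produce a directed cycle. We then show that rules on three nodes do suffice if one starts with every end blocked and first removes blocks. This yields an equivalent chain graph with the fewest undirected edges, and also the essential graph, in optimal $O(n+\Delta m)$ time for $n$ nodes, $m$ edges and maximum degree $\Delta$.
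\end{abstract}

\section{Introduction}\label{sec:introduction}

This paper studies how to recover a chain graph (CG) from its adjacencies and triplexes, which determine its independence model under the Andersson-Madigan-Perlman (AMP) interpretation \citep{AMP2001}. This task is the second phase of the learning algorithm of \citet{Pena2012}, who solves it with four rules, R1--R4, that forbid arrowheads by blocking edge ends. Three of the rules have at most four nodes, but R3 involves a cycle of any length. Pe\~na proposes to restrict R3 to triangles and leaves the correctness of doing so open. The unrestricted rule is still present in the later algorithms for learning a CG \citep{Pena2014}, constructing the essential graph \citep{SonntagPena2015} and identifying strong edges \citep{Pena2018}. For directed and acyclic graphs (DAGs), in contrast, rules with at most four nodes are enough \citep{Meek1995}.

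We ask whether the long cycles are demanded by AMP CGs themselves, or by the practice of starting with no marks and only ever adding them. The answer is the latter. On the one hand, the triangle rule fails on a CG with seven nodes (Theorem \ref{the:triangle}). Moreover, every finite set of rules that add marks fails, even if the rules may be unsound and may use any auxiliary marks (Theorem \ref{the:impossible}). On the other hand, one can block every end, run R1 and R2 backwards to remove the blocks that they do not support, and then apply R2 and the triangle rule. The edges left with two blocks are exactly those that are undirected in every equivalent CG. This gives an equivalent CG (Theorem \ref{the:correct}) and the essential graph (Theorem \ref{the:essential}) in optimal time (Theorem \ref{the:time}). To our knowledge, none of these results was known.

Several tools are borrowed. The impossibility proof uses covering graphs, as \citet{Angluin1980} does for networks of processors. The last part of our algorithm adapts the sink elimination of \citet{DorTarsi1992}, whose efficient implementation for DAGs is studied by \citet{Wienobst2021}. The proof of Lemma \ref{lem:main} uses the feasible splits of \citet{SonntagPena2015}, and arguments in the style of \citet{Dirac1961} and \citet{Duchet1988}. Computing an essential graph quickly with the help of one member of its class is an idea of \citet{Chickering1995}.

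Section \ref{sec:preliminaries} fixes the notation. Section \ref{sec:adding} contains the negative results. The algorithm is described in Section \ref{sec:algorithm} and analyzed in Section \ref{sec:correctness}. Section \ref{sec:discussion} discusses consequences and limitations.

\section{Preliminaries}\label{sec:preliminaries}

Graphs have a finite node set $V$ and at most one edge, directed or undirected, between two nodes. We write $n$, $m$ and $\Delta$ for the number of nodes, the number of edges and the maximum degree. For $X \subseteq V$, the sets $pa_F(X)$, $ne_F(X)$ and $ad_F(X)$ consist of the nodes outside $X$ that are joined to $X$ in a graph $F$ by, respectively, an edge directed into $X$, an undirected edge, and any edge. We write $A \preceq_F B$ if $A \ra B$ or $A - B$ is in $F$. A route is a sequence of nodes, possibly with repetitions, in which consecutive nodes are adjacent. The graph $F$ is a CG if every route $V_1 \preceq_F V_2 \preceq_F \dots \preceq_F V_1$ has only undirected edges. A route violating this condition is a semidirected cycle. The components of a CG are the connected components of its undirected edges. Every edge inside a component is undirected. A hole is a chordless cycle with at least four nodes.

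A \emph{triple} $(A,B,C)$ consists of two distinct non-adjacent nodes $A$ and $C$ and a node $B$ adjacent to both. We identify it with $(C,B,A)$. It is a \emph{triplex} if it has the form $A \ra B \la C$, $A \ra B - C$ or $A - B \la C$. Otherwise, we call it \emph{straight}. A route is straight if any three consecutive nodes in it form a straight triple, and likewise for a hole. The following is immediate from the definitions.
\begin{itemize}
\item[(P)] If $(A,B,C)$ is a triplex in $F$, then $A \preceq_F B$ and $C \preceq_F B$. If $V_0, \dots, V_r$ is a straight route in $F$ and $V_0 \preceq_F V_1$, then $V_i \preceq_F V_{i+1}$ for all $i<r$.
\end{itemize}

The \emph{pattern} of a graph consists of its adjacencies and its triplexes. Two CGs are Markov equivalent iff they have the same pattern \citep[Theorem 5]{AMP2001}. We denote by $[G]$ the set of CGs with the pattern of the CG $G$. An undirected edge is \emph{strong} if it is undirected in every member of $[G]$. The \emph{essential graph} $G^*$ has the adjacencies of $G$, and it has $A \ra B$ iff some member of $[G]$ has $A \ra B$ and none has $A \la B$ \citep{AnderssonPerlman2006}.

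Given a distribution that is faithful to $G$, the first phase of the algorithm of \citet{Pena2012} finds the adjacencies of $G$ and a separator $S_{AC}$ for each non-adjacent pair. A triple $(A,B,C)$ is a triplex iff $B \notin S_{AC}$. Every CG has a faithful distribution \citep[Theorem 6.1]{Levitz2001}. Thus, the second phase receives the pattern of an arbitrary CG $G$ and must return a member of $[G]$.

We write $A \bl B$ when the edge between $A$ and $B$ has a \emph{block} at $A$. This says nothing about the end at $B$. The block \emph{holds} in $F$ if $A \preceq_F B$, and it is \emph{valid} if it holds in every member of $[G]$. Pe\~na's second phase starts with no blocks and applies the rules R1--R4 in Table \ref{tab:rules} until they add nothing. It then \emph{reads off} a graph: An edge with exactly one block is directed away from the blocked end, and the other edges are undirected. We state R4 as in \citet{Pena2014}. The 2012 version also requires $(C,B,D)$ to be a triplex, which makes no difference in Section \ref{sec:adding}. The proposed triangle rule is R3$'$.

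A rule is \emph{sound} if its consequent holds in every CG in which its antecedent holds. R1 and R2 are sound by (P), and R3 by the definition of CG. R4 is sound because $B \ra A$ would force $C \ra A \la D$. Sound rules derive valid blocks from valid blocks.

\begin{table}[t]
\caption{The rules that add blocks.}\label{tab:rules}
\centering
\medskip
\begin{tabular}{llcl}
\hline
R1: & $(A,B,C)$ is a triplex & $\Rightarrow$ & $A \bl B$ and $C \bl B$\\
R2: & $(A,B,C)$ is straight and $A \bl B$ & $\Rightarrow$ & $B \bl C$\\
R3: & $A \bl \dots \bl B$ and $A \in ad(B)$ & $\Rightarrow$ & $A \bl B$\\
R3$'$: & $A \bl C \bl B$ and $A \in ad(B)$ & $\Rightarrow$ & $A \bl B$\\
R4: & $(C,A,D)$ is straight, $C \bl B$, $D \bl B$ and $A \in ad(B)$ & $\Rightarrow$ & $A \bl B$\\
\hline
\end{tabular}
\end{table}

\section{Rules that Only Add Marks}\label{sec:adding}

An \emph{adding rule} consists of a finite connected pattern, a finite set of required marks and a finite set of added marks. Marks are arbitrary symbols placed on nodes or edge ends, and blocks are one example. The rule applies to any set of nodes that induces a copy of its pattern and carries at least the required marks. It then puts the added marks there. R1, R2, R3$'$ and R4 can be written as finitely many adding rules, whereas R3 takes infinitely many. We begin with replacements for R3 that use only blocks.

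\begin{theorem}\label{the:triangle}
For every $n \geq 7$, there is a CG $G$ with $n$ nodes that has the following property. If R3 is replaced with any set of sound adding rules on blocks, each having fewer than $n-3$ nodes, then Pe\~na's algorithm returns a graph with a directed cycle. In particular, R3 cannot be replaced with R3$'$.
\end{theorem}

\begin{proof}
For $n=7$, consider the graphs $G$ and $J$ below. For $n>7$, replace $Q_1, Q_2$ with a path $Q_1, \dots, Q_\ell$, where $\ell=n-5$. This path is undirected in $G$ and directed towards $Q_\ell$ in $J$.

\begin{table}[H]
\centering
\begin{tabular}{c@{\hspace{2cm}}c}
\begin{tikzpicture}[inner sep=1mm]
\node at (0,0) (A) {$A$};
\node at (0.7,1.1) (B) {$B$};
\node at (1.4,0) (C) {$C$};
\node at (-0.7,1.1) (D) {$D$};
\node at (2.1,1.1) (P) {$P$};
\node at (1.4,-1.1) (Q1) {$Q_1$};
\node at (0,-1.1) (Q2) {$Q_2$};
\path[->] (P) edge (B);
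\path[-] (A) edge (B) (A) edge (C) (A) edge (D) (B) edge (C) (B) edge (D)
 (C) edge (Q1) (Q1) edge (Q2) (Q2) edge (A);
\end{tikzpicture}
&
\begin{tikzpicture}[inner sep=1mm]
\node at (0,0) (A) {$A$};
\node at (0.7,1.1) (B) {$B$};
\node at (1.4,0) (C) {$C$};
\node at (-0.7,1.1) (D) {$D$};
\node at (2.1,1.1) (P) {$P$};
\node at (1.4,-1.1) (Q1) {$Q_1$};
\node at (0,-1.1) (Q2) {$Q_2$};
\path[->] (P) edge (B) (A) edge (B) (A) edge (C) (A) edge (D)
 (C) edge (Q1) (Q1) edge (Q2) (Q2) edge (A);
\path[-] (B) edge (C) (B) edge (D);
\end{tikzpicture}\\
$G$&$J$
\end{tabular}
\end{table}

The graph $G$ is a CG. Both graphs have the triplexes $(P,B,A)$, $(P,B,C)$ and $(P,B,D)$, and no others. R1 gives $P \bl B$, $A \bl B$, $C \bl B$ and $D \bl B$. Then, R2 gives $B \bl D$, the blocks $B \bl C \bl Q_1 \bl \dots \bl Q_\ell \bl A$, and finally $A \bl C$ and $A \bl D$. These are precisely the blocks that hold in $J$.

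Every semidirected cycle in $J$ visits all the $n-3$ nodes of the hole $A, C, Q_1, \dots, Q_\ell$. No rule under consideration can be applied to a set containing this hole: The new rules are too small, and the patterns of R1, R2 and R4 have no hole. So, any set to which a rule applies induces a CG in $J$, and the required blocks hold in that CG. By soundness, the added blocks hold in $J$ and, thus, they are already present. Therefore, the graph read off is $J$.
\end{proof}

One may hope to do better by changing the other rules too, by recording more than blocks, or by reading off the result differently. To cover all these options, define an \emph{adding procedure} as a finite set of adding rules together with a decision function. The rules are applied to the input pattern, initially without marks, until they add nothing. The final marks do not depend on the order of application, because an applicable rule stays applicable. The function then makes each edge $\ra$, $\la$ or $-$ according to the marks on its two nodes and its two ends. Nothing is assumed about soundness. Meek's rules form such a procedure for computing the essential graph of a DAG.

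Fix a finite set of adding rules with at most $k$ nodes each, and let $\ell=k+2$. Let $\Omega$ be the graph with the edges
\begin{gather*}
A \ra B, \qquad A \ra C, \qquad A \ra D, \qquad C - B - D,\\
A \ra P_1 \ra \dots \ra P_\ell \ra B, \qquad C \ra Q_1 \ra \dots \ra Q_\ell \ra A.
\end{gather*}
Its triplexes are $(P_\ell,B,A)$, $(P_\ell,B,C)$ and $(P_\ell,B,D)$. Although $\Omega$ is not a CG, the rules can be run on its pattern. Fix a run that reaches the final marks after $N$ applications, and let $M=N+1$. Take copies of $\Omega$ numbered $0, \dots, 2M$, and let $X^i$ denote the node $X$ in copy $i$. We connect the copies in two ways.
\begin{itemize}
\item[$G_1$:] Delete the edges $P_\ell^i \ra B^i$, and add $P_\ell^i \ra B^{i+1}$ for all $i<2M$. Make undirected all the edges among $A^i, B^i, C^i, D^i, Q_1^i, \dots, Q_\ell^i$, for all $i$.
\item[$G_2$:] Delete the edges $Q_\ell^i \ra A^i$, and add $Q_\ell^i \ra A^{i+1}$ for all $i<2M$.
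\end{itemize}
In both graphs, each copy is now a CG and the edges between copies point to the later copy. So, both are CGs. Let $\pi$ be the map that drops superscripts. In both graphs, the triplexes are exactly the triples that $\pi$ maps to triplexes of $\Omega$.

\begin{lemma}\label{lem:forced}
Every member of $[G_1]$ has $A^M - B^M$. Every member of $[G_2]$ has $A^M \ra B^M$.
\end{lemma}

\begin{proof}
We omit the superscript $M$. Let $F \in [G_1]$. The triplexes at $B$ give $A \preceq_F B$ and $D \preceq_F B$. The route $D, B, C, Q_1, \dots, Q_\ell, A$ is straight. By (P),
\[
B \preceq_F C \preceq_F Q_1 \preceq_F \dots \preceq_F Q_\ell \preceq_F A \preceq_F B.
\]
Since $F$ is a CG, all these edges are undirected.

Now, let $F \in [G_2]$ and suppose that $B \preceq_F A$. The route $B, A, P_1, \dots, P_\ell, B$ is straight. By (P) and the definition of CG, all its edges are undirected in $F$. This contradicts that $(P_\ell,B,A)$ is a triplex.
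\end{proof}

\begin{lemma}\label{lem:same}
In both $G_1$ and $G_2$, the final marks on $A^M$, $B^M$ and the ends of the edge between them coincide with the final marks at the corresponding places of $\Omega$.
\end{lemma}

\begin{proof}
Consider $G_1$ and any $1 \leq t \leq \ell$. Deleting all the copies of $P_t$ breaks $G_1$ into pieces $0, \dots, 2M+1$ with no edges between them. Piece $i$ consists of $P_{t+1}^{i-1}, \dots, P_\ell^{i-1}$ and the nodes of copy $i$ other than $P_t^i, \dots, P_\ell^i$, as far as these nodes exist. The map $\pi$ is an isomorphism from the pattern of each piece to the pattern induced by its image in $\Omega$. For $1 \leq i \leq 2M$, this image contains every node but $P_t$. As $k<\ell$, any $k$ nodes of $\Omega$ miss some $P_t$. Hence:
\begin{itemize}
\item[(a)] Any connected set of at most $k$ nodes of $G_1$ lies in one piece for some $t$. So, $\pi$ preserves the pattern that it induces.
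\item[(b)] Let $U$ be a set of at most $k$ nodes of $\Omega$, let $X \in U$, and let $0<i<2M$. Then, $\pi$ maps isomorphically onto $U$ some set that contains $X^i$ and lies within the copies $i-1$, $i$ and $i+1$.
\end{itemize}

By (a) and induction on the number of applications, every mark obtained in $G_1$ is obtained at the corresponding place of $\Omega$.

For the converse, we show the following by induction on $s \leq N$. If the first $s$ applications in $\Omega$ put a mark on a node $X$ or on an edge end at $X$, then this mark is obtained at the corresponding place at $X^i$ for all $s \leq i \leq 2M-s$. This is vacuous for $s=0$. Let the $s$-th application be to a set $U$ containing $X$. The set given by (b) lies within the copies $s-1, \dots, 2M-s+1$. It obtains the required marks by the induction hypothesis and, thus, the rule applies to it. Taking $s=N$ and $i=M$ proves the lemma for $G_1$. The proof for $G_2$ is the same with $Q$ in place of $P$.
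\end{proof}

\begin{theorem}\label{the:impossible}
No adding procedure returns a member of $[G]$ for every CG $G$. This remains true if $G$ is required to have maximum degree at most five.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:same}, the procedure makes the same decision on the edge between $A^M$ and $B^M$ in $G_1$ and in $G_2$. By Lemma \ref{lem:forced}, the decision is wrong in one of them. Both CGs have maximum degree five.
\end{proof}

\section{The Algorithm}\label{sec:algorithm}

Our algorithm is shown in Table \ref{tab:algorithm}. It avoids Theorem \ref{the:impossible} by means of one rule that is not an adding rule.
\begin{itemize}
\item[R0:] Remove the block $A \bl B$ if there is no triplex $(A,B,C)$, and there is no straight triple $(C,A,B)$ with $C \bl A$.
\end{itemize}
We say that a triple of either kind \emph{supports} the block. In other words, R0 removes a block when neither R1 nor R2 could derive it from the current blocks. It only inspects the edges at $A$ and $B$. Adding blocks from scratch computes the least fixed point of R1 and R2, whereas lines 1--2 compute the greatest one. The latter may contain blocks that support one another in a circle. We will see that these are valid nonetheless.

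Lines 1--3 find the strong undirected edges. Lines 4--8 order the resulting components from last to first and direct the other edges accordingly. Neither R3 nor R4 is used. A variant that reads off its output edge by edge, and so has no need for lines 4--8, is given in Theorem \ref{the:essential}.

\begin{table}[t]
\caption{The algorithm.}\label{tab:algorithm}
\centering
\medskip
\begin{tabular}{rl}
\hline
& Input: The pattern of an unknown CG $G$.\\
& Output: A CG $H \in [G]$ whose undirected edges are all strong.\\[1mm]
1 & Let $H$ be undirected with the adjacencies of $G$, and block every edge end\\
2 & Apply R0 until it removes nothing\\
3 & Apply R2 and R3$'$ until they add nothing\\
4 & Partition $V$ into classes, the connected components of the edges with two blocks\\
5 & Set $R=V$, and repeat lines 6--8 until $R=\emptyset$\\
6 & \quad Select a class $K \subseteq R$ such that, for all $B \in K$ and $A \in R \setminus K$,\\
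& \qquad (i) there is no block $B \bl A$, and\\
& \qquad (ii) there is no straight triple $(A,B,C)$ with $C \in R$\\
7 & \quad Direct every edge of $H$ between $R \setminus K$ and $K$ towards $K$\\
8 & \quad Set $R = R \setminus K$\\
\hline
\end{tabular}
\end{table}

\section{Correctness of the Algorithm}\label{sec:correctness}

We first show that the blocks are valid and that they are closed under the unrestricted rule R3. We then show that they reveal all the strong undirected edges, which is the main step. From now on, $A \bz B$ means that $A \bl B$ is present after line 2.

\begin{lemma}\label{lem:removal}
The blocks present after line 2 are valid and closed under R1 and R2. They include both blocks of every edge of every straight hole.
\end{lemma}

\begin{proof}
A block supported by a triplex is never removed. If $A \bl B$ is never removed and $(A,B,C)$ is straight, then neither is $B \bl C$. This proves closure. No block on a straight hole can be the first on that hole to be removed, since it is supported by the one before it.

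To prove validity, let $V_1 \bz V_0$ and $F \in [G]$. Following supports backwards gives a straight route $\dots \bz V_2 \bz V_1 \bz V_0$. If we arrive at a block supported by a triplex, then that block holds in $F$ by (P). Otherwise, the route extends backwards forever and, thus, it contains a cycle. Some block on this cycle holds in $F$, or else $F$ has a directed cycle in the opposite direction. In either case, some block on the route holds in $F$. Then, $V_1 \preceq_F V_0$ by (P).
\end{proof}

\begin{lemma}\label{lem:hole}
Let a set of valid blocks be closed under R1, R2 and R3$'$ but not under R3. Then, $G$ has an undirected hole $V_1, \dots, V_r$ that carries the blocks $V_1 \bl \dots \bl V_r \bl V_1$ and no others. Consequently, the blocks present after line 3 are closed under R3.
\end{lemma}

\begin{proof}
Take a shortest route $V_1 \bl \dots \bl V_r$ such that $V_1 \in ad_G(V_r)$ and $V_1 \bl V_r$ is absent. Its nodes are distinct, and $r \geq 4$ by R3$'$. If $V_i$ and $V_j$ were adjacent with $j \geq i+2$ and $(i,j) \neq (1,r)$, then $V_i \bl V_j$ by minimality, and the route could be shortened. So, the nodes form a hole.

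The triple $(V_{r-1},V_r,V_1)$ is straight, or else R1 gives $V_1 \bl V_r$. Then, $V_r \bl V_1$ by R2. As the blocks are valid, the hole is undirected in $G$ and, thus, straight. Any block in the opposite direction would travel around the hole by R2 and produce $V_1 \bl V_r$. The last statement follows from Lemma \ref{lem:removal} and the soundness of R2 and R3$'$.
\end{proof}

\begin{lemma}\label{lem:main}
Let $F$ be a member of $[G]$ with the fewest undirected edges. After line 3, an edge has two blocks iff it is undirected in $F$, and this holds iff it is a strong undirected edge.
\end{lemma}

\begin{proof}
An edge with two blocks is strong because the blocks are valid, and a strong undirected edge is undirected in $F$. It remains to show that the edges inside a component $K$ of $F$ have two blocks. By Lemma \ref{lem:hole}, it suffices to show that, after line 3, there is a route $A \bl \dots \bl B$ for all distinct $A, B \in K$.

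All the triples and holes inside $K$ are straight. We use Lemma \ref{lem:removal} for them without further mention. For adjacent nodes $A, B \in K$, we also have the following.
\begin{itemize}
\item[(K1)] If $pa_F(B) \not\subseteq pa_F(A)$, then $A \bz B$.
\item[(K2)] If $A \bz B$, then $pa_F(B) \not\subseteq pa_F(A)$ or there is a triple $(C,A,B)$ with $C \in K$ and $C \bz A$.
\end{itemize}
To see it, note that a parent of $B$ that is adjacent to $A$ is a parent of $A$, because $F$ is a CG. So, there is a triplex $(A,B,C)$ iff $pa_F(B) \not\subseteq pa_F(A)$. Moreover, if $(C,A,B)$ is straight and $C \bz A$, then $C \preceq_F A$ by validity, and $C \ra A$ would make the triple a triplex. So, $C \in K$.

Call $W \subseteq K$ \emph{closed} if there is no block $A \bz B$ with $A \in K \setminus W$ and $B \in W$. A \emph{detour} of a closed set $W$ is a straight route $V_0, \dots, V_r$ in $K$ with $r \geq 2$, whose two ends are in $W$ and whose inner nodes are not.
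\begin{itemize}
\item[(K3)] No edge of a detour has a block after line 2. The nodes of a detour are distinct, and only consecutive ones are adjacent.
\end{itemize}
Indeed, a block would travel by R2 to one end of the detour, contradicting that $W$ is closed. Next, suppose that $V_i$ and $V_j$ are equal or adjacent, with $j-i \geq 2$ as small as possible. Then, $j-i \geq 3$ because the route is straight. Moreover, $V_i \neq V_j$, or else $V_i$ is adjacent to $V_{j-1}$. So, $V_i, \dots, V_j$ is a hole and its edges have blocks, a contradiction.

\medskip
\noindent\textbf{Step 1.} \emph{Every closed set $W$ with $\emptyset \neq W \neq K$ has a detour. In particular, it is not complete.}

Suppose that $W$ has no detour, and let $Z$ be a connected component of $K \setminus W$. Then, $ne_F(Z) \subseteq W$ is complete, because a shortest path through $Z$ between two non-adjacent nodes of $ne_F(Z)$ would be a detour. Thus, there is a set $Z$ such that
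\begin{equation}\label{eq:z}
\emptyset \neq Z \subsetneq K, \quad Z \text{ is connected}, \quad K \setminus Z \text{ is closed}, \quad ne_F(Z) \text{ is complete}.
\end{equation}
Let $Z$ now be an inclusion minimal set satisfying \eqref{eq:z}. We claim that every $Y \in ne_F(Z)$ is adjacent to all of $Z$. Otherwise, let $Z' \subsetneq Z$ be a connected component of $Z \setminus ad_F(Y)$. Every node of $ne_F(Z')$ is adjacent to $Y$: Those in $Z$ by the choice of $Z'$, and the others because $ne_F(Z)$ is complete. We check that $Z'$ satisfies \eqref{eq:z}.
\begin{itemize}
\item Suppose that $X \bz U$ with $X \in Z'$ and $U \in K \setminus Z'$. Then, $U \in Z$ because $K \setminus Z$ is closed. However, R2 applied to $(X,U,Y)$ gives $U \bz Y$, contradicting that $K \setminus Z$ is closed.
\item Suppose that two nodes $U, U' \in ne_F(Z')$ are not adjacent. One of them, say $U$, is in $Z$. A shortest path from $U$ to $U'$ through $Z'$ forms a hole with $Y$. This gives $U \bz Y$ again.
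\end{itemize}
This contradicts the minimality of $Z$, and proves the claim.

Obtain $F'$ from $F$ by directing the edges between $ne_F(Z)$ and $Z$ towards $Z$. There is at least one such edge. A semidirected cycle in $F'$ would have to lie inside $K$, where it cannot leave $Z$ after entering it. So, $F'$ is a CG. Consider a triple containing a modified edge $Y \ra X$. If the triple is $(Y,X,U)$, then $U \notin K$, because $Y$ is adjacent to every other node of $Z \cup ne_F(Z)$. Then, it is a triplex in both $F$ and $F'$ if $U \ra X$, and in neither if $U \la X$. If the triple is $(U,Y,X)$, then it is straight in $F'$. It is straight in $F$ too, because $X \bz Y$ is absent and, thus, $pa_F(Y) \subseteq pa_F(X)$ by (K1). Therefore, $F' \in [G]$, which contradicts the choice of $F$.

\medskip
Let $S$ be an inclusion minimal non-empty closed set. For any $B \in S$, the node $B$ and the nodes $A$ with a route $A \bz \dots \bz B$ in $K$ form a closed subset of $S$. So, there is such a route inside $S$ for all distinct $A, B \in S$. If $S=K$, we are done. Assume that $S \neq K$. Then, $S$ is not complete by Step 1.

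\medskip
\noindent\textbf{Step 2.} \emph{No node of $K \setminus S$ is adjacent to all of $S$.}

Suppose that the set $Q$ of such nodes is not empty. Two non-adjacent nodes of $Q$ would form a hole with two non-adjacent nodes of $S$, and its blocks would contradict that $S$ is closed. So, $Q$ is complete and, by Step 1, it is not closed. Thus, there is some $X \in Q$ for which
\[
T=\{Y \in K \setminus Q : Y \bz X\}
\]
is not empty. Every $Y \in T$ is adjacent to every $U \in S \setminus \{Y\}$, or else R2 gives $X \bz U$. Since $Y \notin Q$, it follows that $T \subseteq S$. It also follows that $T$ is complete.

We show that $T$ is closed, which contradicts Step 1. Let $U \bz Y$ with $U \in K$ and $Y \in T$. Then, $U \in S$. Any $C \in K$ with $C \bz U$ is in $S$ as well, so it is equal or adjacent to $Y$. By (K2), $pa_F(Y) \not\subseteq pa_F(U)$. On the other hand, $X \bz Y$ is absent because $S$ is closed, so $pa_F(Y) \subseteq pa_F(X)$ by (K1). Hence, $pa_F(X) \not\subseteq pa_F(U)$, and (K1) gives $U \bz X$. That is, $U \in T$.

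\medskip
\noindent\textbf{Step 3.} \emph{After line 3, every edge of every detour $V_0, \dots, V_r$ of $S$ has two blocks.}

By Step 2, some $A \in S$ is not adjacent to $V_1$. A route $A \bz \dots \bz V_0$ in $S$ contains a block $X \bz Y$ such that $Y$ is adjacent to $V_1$ and $X$ is not. Then, $Y \bz V_1$ by R2. Moreover, $Y=V_0$ or there is a route $V_0 \bz \dots \bz Y$. By Lemma \ref{lem:hole}, $V_0 \bl V_1$ is present after line 3. R2 then gives $V_i \bl V_{i+1}$ for all $i<r$. The same argument applies to the reversed detour.

\medskip
\noindent\textbf{Step 4.} \emph{Every node of $K \setminus S$ lies on a detour of $S$.}

Let $W$ consist of $S$ and the nodes of its detours. Let $V_i$ be an inner node of a detour $V_0, \dots, V_r$ of $S$. Then,
\begin{equation}\label{eq:both}
\text{no } Y \in K \setminus W \text{ is adjacent to both } V_{i-1} \text{ and } V_{i+1}.
\end{equation}
Otherwise, let $V_a$ and $V_b$ be the first and last nodes of the detour adjacent to $Y$. Since $b \geq a+2$, (K3) implies that $V_0, \dots, V_a, Y, V_b, \dots, V_r$ is a detour of $S$, contradicting $Y \notin W$.

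By \eqref{eq:both} and R2, a block $Y \bz V_i$ with $Y \in K \setminus W$ would give $V_i \bz V_{i-1}$ or $V_i \bz V_{i+1}$, against (K3). As $S$ is closed, it follows that $W$ is closed. If $W \neq K$, then $W$ has a detour $U_0, \dots, U_s$ by Step 1. If $U_0 \notin S$, then $U_0$ is an inner node $V_i$ of a detour of $S$. By \eqref{eq:both}, and reversing that detour if necessary, $U_1$ is not adjacent to $V_{i-1}$. So, prepending $V_0, \dots, V_{i-1}$ keeps the route straight. Do the same at the other end if $U_s \notin S$. The result is a detour of $S$ through $U_1$, which contradicts $U_1 \notin W$. Thus, $W=K$.

\medskip
By Steps 3 and 4, every node of $K \setminus S$ is joined to $S$ by edges with two blocks. Together with the routes inside $S$, this gives the routes required.
\end{proof}

\begin{theorem}\label{the:correct}
The algorithm terminates and returns a CG $H \in [G]$ whose undirected edges are exactly the strong ones. In particular, $H$ is a DAG if $[G]$ contains a DAG.
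\end{theorem}

\begin{proof}
Let $F$ be as in Lemma \ref{lem:main}. The classes in line 4 are the components of $F$. As long as $R \neq \emptyset$, some class $K \subseteq R$ has no edge of $F$ directed from it into $R \setminus K$. This class satisfies (i) because the blocks hold in $F$. It satisfies (ii) because any triple $(A,B,C)$ considered there has $A \ra B$ and $C \preceq_F B$. So, line 6 can always be executed.

Every edge between two classes gets directed towards the class selected first, and the edges inside the classes stay undirected. Hence, $H$ is a CG with the same undirected edges as $F$.

Finally, consider a triple $(A,B,C)$ at the moment when the class $K$ of $B$ is selected. It is a triplex in $H$ iff $A$ and $C$ are both in $R$ but not both in $K$. If the triple is straight in $G$, then this is excluded by (ii). If it is a triplex in $G$, then $A \bl B$ and $C \bl B$ by Lemma \ref{lem:removal}. By (i), neither $A$ nor $C$ has left $R$ before $B$. Moreover, they are not both in $K$, because the triple is a triplex in $F$. So, $H$ and $G$ have the same pattern.
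\end{proof}

For the essential graph, we rely on the following result of \citet[Section 3]{SonntagPena2015}, as stated in \citet[Section 2.1]{Pena2018}. Start with no blocks, close under R1--R4, put both blocks on every edge of every hole that has no blocks, and close under R2--R4. Then, the graph read off is $G^*$. Their R3 is restricted to chordless cycles, so it is a special case of ours.

\begin{theorem}\label{the:essential}
Run lines 1--2, and then apply R2, R3$'$ and R4 until they add nothing. The graph read off is $G^*$.
\end{theorem}

\begin{proof}
The blocks obtained are valid and closed under R1--R4 by Lemmas \ref{lem:removal} and \ref{lem:hole}. A hole that gets no blocks from R1 is straight and, thus, it has all its blocks by Lemma \ref{lem:removal}. So, our blocks include those of Sonntag and Pe\~na. If $A \ra B$ is in $G^*$, then we have $A \bl B$, and we do not have $B \bl A$ by validity. If $A - B$ is in $G^*$, then either it is strong, or it occurs with both directions in $[G]$. In the first case, it has two blocks by Lemma \ref{lem:main}. In the second case, it has none by validity.
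\end{proof}

We finish with the running time. The pattern is given by adjacency lists and a constant time test of whether a triple is a triplex.

\begin{theorem}\label{the:time}
Both $H$ and $G^*$ can be computed in $O(n+\Delta m)$ time. Conversely, let $\Delta \geq 2$ and let $m$ be a multiple of $\Delta^2$. Every deterministic algorithm that always returns a member of $[G]$ tests at least $m(\Delta-1)/2$ triples on some CG with $m$ edges and maximum degree $\Delta$.
\end{theorem}

\begin{proof}
There are $O(\Delta m)$ triples and triangles, and they can be listed in $O(n+\Delta m)$ time by scanning the routes with two edges that leave each node. For line 2, store with each block the number of triples supporting it, and keep a queue of the blocks whose number is zero. Each triple causes at most two updates. For line 3, note that each triple or triangle gives a bounded number of instances of R2 or R3$'$. An instance is examined at the start and whenever one of its at most two premises is added. For line 6, store with each class the number of blocks and triples that violate (i) or (ii). Each of these is discounted once, when the first of its nodes leaves $R$. This proves the bound for $H$.

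To obtain $G^*$, we use $H$ to avoid searching for instances of R4. Call an ordered pair $(C,B)$ \emph{anchored} if there is a triple $(C,B,D)$ with $C \preceq_H B$ and $D \preceq_H B$. Such a triple is a triplex, or else both its edges are undirected in $H$ and, thus, strong. So, $C \bl B$ is valid for every anchored pair. Starting from the blocks present after line 3, add $A \bl B$ for every triangle $A, B, C$ such that $A \preceq_H C$ and $(C,B)$ is anchored. Then, close under R2 and R3$'$. All this takes $O(n+\Delta m)$ time.

The blocks $A \bl B$ added are valid. To see it, let $D$ be as above, and note that $D \neq A$ and $A \preceq_H B$. If $A \notin ad_G(D)$, then $(A,B)$ is anchored. If $(C,A,D)$ is straight, then R4 applies to the valid blocks $C \bl B$ and $D \bl B$. If $(C,A,D)$ is a triplex, then $C \preceq_H A$, so $A - C$ is strong, and R3$'$ applies to $A \bl C \bl B$.

The final blocks are also closed under R4. Indeed, in any instance of R4, the pairs $(C,B)$ and $(D,B)$ are anchored by validity. As $(C,A,D)$ is straight, $A \preceq_H C$ or $A \preceq_H D$. So, $A \bl B$ has been added. The proof of Theorem \ref{the:essential} now shows that the graph read off is $G^*$.

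For the lower bound, let $G$ consist of $m/\Delta^2$ disjoint complete bipartite graphs with $\Delta$ nodes per side and all the edges directed from the first side to the second. It has $m(\Delta-1)/2$ triplexes. Replacing any one of them, $A \ra B \la C$, with $A - B - C$ gives a CG whose pattern differs from that of $G$ in this triple only. An algorithm that does not test the triple returns the same graph for two CGs that are not equivalent.
\end{proof}

\section{Discussion}\label{sec:discussion}

Theorems \ref{the:impossible} and \ref{the:essential} show where the difficulty in orienting AMP CGs lies. Rules that only add marks cannot distinguish a long cycle from the long path obtained by unrolling it. R0 can, because it wears a path away from its ends, and a cycle has no ends. After that, the triangle rule does all the work of R3.

Theorem \ref{the:triangle} corrects a remark of \citet[Section 5]{Pena2012}, according to which a simpler sound rule in place of R3 would leave the output unchanged. It does not affect the correctness of the algorithm with R3. Moreover, the failure of the triangle version is never silent under faithfulness. By Lemma \ref{lem:hole}, its output either equals the original one or contains a directed cycle that is an undirected hole in $G$. Hence, the triangle version is correct when the components of $G$ are chordal.

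Our algorithm also decides in $O(n+\Delta m)$ time whether a given set of adjacencies and triplexes, e.g. one estimated from a sample, belongs to any CG. It suffices to reject if line 6 cannot be executed or if the pattern of the output differs from the input. However, the algorithm does not repair a pattern that it rejects.

Finally, our results concern the second phase only. They do not reduce the number of independence tests in the first phase, and Theorem \ref{the:impossible} does not cover rules that extract more than the pattern from the distribution. We leave open whether the directed edges shared by all the members of $[G]$, which \citet{Pena2018} finds with one propagation per edge, can also be found in $O(n+\Delta m)$ time.

\end{document}
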